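# Near-optimal target rules for inexact stabilized Benders' decomposition over binary sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a convex function over a set of $N$ binary vectors, as in generalized Benders' decomposition, when the function is given by an oracle with on-demand accuracy. The oracle has to certify an accurate value only in *in-target* calls, those in which its lower estimate does not exceed a prescribed target. Van Ackooij, Frangioni and de Oliveira proved that cutting-plane methods with this oracle terminate finitely. We determine how many calls of each kind are needed to reduce a known finite gap $\Delta$ to a tolerance $\delta\in(0,\Delta)$. Let $R=\lceil\Delta/\delta\rceil-1$ and $1\le s<N$. If $\binom{T-1}{s}\ge R\binom{N-1}{s}$, a new target rule uses at most $T$ calls, at most $s$ of them in-target. This is for exact in-target answers; accuracy $\delta/2$ at most doubles $R$. No deterministic method meets these budgets on all instances unless $s\binom{T-1}{s}\ge R\binom{N-1}{s}$. With $2N$ calls and $N,R\ge2$, the optimal worst-case number of in-target calls is $\Theta(\min\{N,\log R\})$ for deterministic methods, and $\Theta(\min\{\log N,\sqrt{\log R}\})$ in expectation for always-correct randomized ones. We give a similar deterministic upper bound under level or trust-region stabilization. For convex chance-constrained problems with $n$ variables, at most $\kappa$ discarded scenarios and sparsified Lagrangian cuts, $N$ can be replaced by $\binom{\kappa+n+1}{\kappa}$ in the deterministic upper bounds.

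**Keywords:** Benders' decomposition, on-demand accuracy, stabilization, oracle complexity, chance-constrained problems

**Mathematics Subject Classification** 90C11 · 90C25 · 90C15 · 49M27 · 90C60

## 1 Introduction

Motivated by Generalized Benders' Decomposition (GBD), we ask how often the subproblem of a cutting-plane method over a binary set must be solved accurately. An oracle with on-demand accuracy may abandon a subproblem as soon as its dual bound exceeds a *target*. Only in the remaining, *in-target*, calls does it have to produce a primal solution and certify a small duality gap. High targets make many calls in-target. Low targets give weak cuts and hence many calls. Our aim is to determine this trade-off.

Benders' decomposition [4] and its convex generalization [10] apply the Cutting-Plane Method (CPM) [12] to a value function. Inexact cuts were analyzed in [24]. Oracles with on-demand accuracy were developed for level methods [15] in [19], and applied to stochastic programs in [23]; a different kind of cheap oracle is proposed in [18]. For combinatorial master problems, stabilization is studied in [2].

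Our starting point is the work of van Ackooij, Frangioni and de Oliveira [1], which combines the two devices. Its Theorems 2–4 show that the CPM and its trust-region and level variants terminate finitely under weak conditions on targets and accuracies. The authors conclude that accurate evaluations may be needed in only a small share of the iterations, but they bound neither the number of calls nor that share. Later complexity results for mixed-integer convex optimization [3], including those for inexact oracles [13], do not separate the two kinds of call. We know of no earlier result that settles the trade-off.

We keep the problem and the oracle of [1], and replace finite termination by matching upper and lower bounds. Let $N$ be the number of binary points, $\Delta$ the gap after a start-up phase, $\delta\in(0,\Delta)$ the tolerance, and $R=\lceil\Delta/\delta\rceil-1$. For every budget $s<N$ of in-target calls, Theorems 1 and 2 determine the best deterministic worst-case number of calls within a factor $s^{1/s}<1.45$, up to rounding. For $2N$ calls and $N,R\ge2$, our results are as follows.

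| Class of methods | Worst-case number of in-target calls |
|---|---|
| Deterministic, target changes only when a bound moves | $\Omega(\min\{N,\sqrt R\})$ |
| Best deterministic | $\Theta(\min\{N,\log R\})$ |
| Best always-correct randomized, in expectation | $\Theta(\min\{\log N,\sqrt{\log R}\})$ |

The first row covers the usual target rules. In the deterministic upper bounds, $N$ can be replaced by a parameter $\tau\le N$ that measures the strength of the cuts.

The analysis treats a call as the question "is the optimal value at most the target?", to which a negative answer can be misleading only a bounded number of times. This is a search game with *half-lies* [8, 20], and our weights are a version of Berlekamp's volume argument [5]. The additional constraint here is a budget on positive answers, which without lies gives the classical egg-dropping problem (see, e.g., [16]). The closest result we know in this area is that of Gao et al. [9]: the minimum of $N$ numbers in a range of size $R$ takes $\Theta(N+\log R)$ threshold questions. They do not count positive answers separately, although their procedure, applied to blocks of points, would give the order of magnitude at one point of our deterministic curve. Our randomized method borrows the random-order scan of [6].

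The paper is organized as follows. Section 2 fixes the setting and proves a counting lemma. Section 3 gives the target rule and the deterministic lower bounds. Sections 4 and 5 treat stabilization and randomization. Section 6 applies the results to chance constraints, and Section 7 concludes.

## 2 Generalized Benders decomposition with inexact oracles

Let $\emptyset\ne Z\subseteq\{0,1\}^m$ and $N=|Z|$, and let $v:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be convex. We consider
$$v^*:=\min\{v(z):z\in Z\}.\tag{1}$$
In GBD, $v(z)=\min\{f(x):G(x)\le Hz,\ x\in X\}$ with $f$, $G$ and $X$ convex, but we do not need this structure before Section 6.

As in [1], the oracle receives $z\in Z$, a target $\mathtt{tar}\in[-\infty,\infty]$ and an accuracy $\varepsilon\ge0$. It returns $\underline v\in\mathbb R$, $\bar v\in\mathbb R\cup\{\infty\}$ and an affine *cut* $\ell$ such that
$$\ell\le v,\qquad \ell(z)=\underline v\le v(z)\le\bar v,\qquad \underline v\le\mathtt{tar}\ \Longrightarrow\ \bar v-\underline v\le\varepsilon .\tag{2}$$
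If $v(z)=\infty$, it may instead return a feasibility cut, that is, a linear inequality violated by $z$ and satisfied by all points of $Z$ where $v$ is finite. We then set $\underline v=\bar v=\infty$, and let $\ell$ be $+\infty$ where the inequality fails and $-\infty$ elsewhere. A call is *in-target* if $\underline v$ is finite and $\underline v\le\mathtt{tar}$, and *out-of-target* otherwise.

A *chain* of length $r$ at $t\in\mathbb R$ consists of points $z^1,\dots,z^r\in Z$ and cuts $\ell^1,\dots,\ell^{r-1}$, where $\ell^j$ is a possible reply at $z^j$, such that
$$\ell^j(z^i)<t\le\ell^j(z^j)\qquad(1\le j<i\le r).$$
Throughout, $\tau$ is an integer upper bound on the length of all chains. The points of a chain are distinct, so $\tau=N$ is always valid.

Following [1], we start by calling the oracle with $\mathtt{tar}=\infty$ at points that have not been cut off, until the reply is finite or no point is left. These calls form a chain. Hence at most $\tau$ calls, at most one of them in-target, either prove (1) infeasible or give a finite *bracket* $v_0^{\rm low}\le v^*\le v_0^{\rm up}$, with an incumbent of value at most $v_0^{\rm up}$. **All counts below start from such a bracket.** We put $\Delta=v_0^{\rm up}-v_0^{\rm low}$.

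The *model* $\check v_k$ is the maximum of the constant $v_0^{\rm low}$ and the cuts received before call $k$. The bound $v^{\rm up}$ is the least of $v_0^{\rm up}$ and the values $\bar v$ received so far, and the incumbent is updated with it. We say that call $k$, made at $z^k$, *covers* $t$ if
$$\check v_k(z^k)<t\le\underline v^k .$$
We write $c(t)$ for the number of calls so far that cover $t$.

**Lemma 1** *For any choice of points, targets and accuracies, $c(t)\le\tau$ for every $t\in\mathbb R$. If the current model is below $t$ at some point of $Z$, then $c(t)\le\tau-1$.*

*Proof* If calls $j<i$ both cover $t$, then $\ell^j(z^i)\le\check v_i(z^i)<t\le\ell^j(z^j)$. So the calls that cover $t$ form a chain. A point where the current model is below $t$ extends this chain. □

**Remark 1** Lemma 1 already gives the convergence theorem for the CPM. Let $z^k$ minimize $\check v_k$ over $Z$, with value $v_k^{\rm low}$, and stop when $v^{\rm up}-v^{\rm low}_k\le\delta$, where $\delta\ge0$. A point is never called again once a reply there leaves $\underline v^k\ge v^{\rm up}-\delta$, so there are at most $N$ such calls. Every other call covers a subinterval $(v_k^{\rm low},\underline v^k]$ of the bracket, possibly empty, and is out-of-target if $\varepsilon_k\le\delta$. By Lemma 1 these intervals have total length at most $\tau\Delta$. Hence
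$$\sum_{k:\ \varepsilon_k\le\delta}\min\{1,(\mathtt{tar}_k-v_k^{\rm low})^+\}\le N+\tau\Delta ,$$
and any rule that would make this series diverge terminates. The rules of [1, Theorem 2] are of this kind. By the same count, $\underline v^k>v_k^{\rm low}+\gamma$ occurs only finitely often for fixed $\gamma>0$, after which those rules eventually enforce $\varepsilon_k\le\delta$ and $\mathtt{tar}_k\ge v_k^{\rm low}+\gamma$.

From now on $0\le\varepsilon<\delta<\Delta$, and
$$\sigma=\delta-\varepsilon,\qquad R_\varepsilon=\Big\lceil\frac{\Delta-\delta}{\sigma}\Big\rceil,\qquad R=R_0=\lceil\Delta/\delta\rceil-1 .$$
Note that $R_\varepsilon\le2R$ for $\varepsilon\le\delta/2$. We set $\binom xy=0$ for integers $x<y$, so that Pascal's rule holds for every integer $x$ and every $y\ge1$. We also use
$$\binom xs\Big/\binom ys\ge(x/y)^s\qquad(x\ge y\ge s).\tag{3}$$

## 3 The cutting-plane method: choosing the targets

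### 3.1 A target rule

Call a number $t\in v_0^{\rm low}+\sigma\mathbb Z$ an *open threshold* if $v^{\rm low}<t<v^{\rm up}-\varepsilon$, and let $A$ be the set of open thresholds. Initially $|A|\le R_\varepsilon$, and $A\neq\emptyset$ whenever $v^{\rm up}-v^{\rm low}>\delta$. For $t\in A$ put $e(t)=\tau-1-c(t)$, which is nonnegative by Lemma 1. The rule below chooses the target as a weighted quantile of $A$. Its counters record that $a+1$ calls remain, of which $b$ may be in-target.

> **Algorithm 1** CPM with weighted targets
>
> **Step 0.** (Initialization) $a\leftarrow T-1$, $b\leftarrow s$.
>
> **Step 1.** (Master) Let $z^k$ minimize $\check v_k$ over $Z$, and let $v^{\rm low}$ be the minimum.
>
> **Step 2.** (Stopping test) If $v^{\rm up}-v^{\rm low}\le\delta$, stop.
>
> **Step 3.** (Target) Put $D=\binom{a-1}{b-1}$ and $F(t)=\sum_{t'\in A,\ t'\le t}\binom{e(t')-1}{b-1}$. If $F(\max A)\ge D\ge1$, this is a *split step*, and $\mathtt{tar}$ is the least $t\in A$ with $F(t)\ge D$. Otherwise it is a *top step*, and $\mathtt{tar}=\max A$.
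>
> **Step 4.** (Oracle call) Send $(z^k,\mathtt{tar},\varepsilon)$, and update the model and $v^{\rm up}$.
>
> **Step 5.** (Loop) Decrease $a$ by one. Decrease $b$ by one, unless the step was a split step and the call was out-of-target. Go to Step 1.

**Theorem 1** *Let $1\le s\le T$ be integers with*
$$\binom{T-1}{s}\ \ge\ R_\varepsilon\binom{\tau-1}{s}.\tag{4}$$
*For every oracle satisfying (2), Algorithm 1 stops with a $\delta$-optimal incumbent after at most $T$ calls, at most $s$ of them in-target. In particular, for every $s\ge1$, it suffices to make $1+\lceil(\tau-1)R_\varepsilon^{1/s}\rceil$ calls, at most $s$ of them in-target.*

*Proof* We show that whenever Step 3 is reached,
$$b\ge1,\qquad a\ge b-1,\qquad\sum_{t\in A}\binom{e(t)}{b}\le\binom ab .\tag{5}$$
This gives both bounds, since every call decreases $a$ and every in-target call decreases $b$. Initially (5) follows from (4).

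Consider one call, and let $A'\subseteq A$ and $e'\le e$ be the data after the next master problem. If the call is in-target, then $v^{\rm up}-\varepsilon\le\underline v^k\le\mathtt{tar}$ afterwards, so every $t\in A'$ satisfies $t<\underline v^k\le\mathtt{tar}$. If it is out-of-target, then $\underline v^k>\mathtt{tar}$. Also, $\check v_k(z^k)$ lies below all of $A$. In both cases, therefore, every $t\in A'$ with $t\le\mathtt{tar}$ has been covered, and $e'(t)=e(t)-1$ for such $t$.

Suppose first that the step is a split step and the call is out-of-target. Then $a\ge b$, because $D\ge1$, and Pascal's rule gives
$$\sum_{t\in A'}\binom{e'(t)}b\le\sum_{t\in A}\binom{e(t)}b-F(\mathtt{tar})\le\binom ab-D=\binom{a-1}b .$$
So (5) holds for $(a-1,b)$.

In all other cases every $t\in A'$ has been covered, and we claim that
$$\sum_{t\in A'}\binom{e'(t)}{b-1}=\sum_{t\in A'}\binom{e(t)-1}{b-1}\le\max\{D-1,0\}.\tag{6}$$
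For an in-target split step, this follows from the minimality of $\mathtt{tar}$. For a top step with $D\ge1$, it follows from $F(\max A)<D$. If $D=0$, then $a=b-1$, so (5) forces $e(t)\le b-1$ on $A$ and every term vanishes.

If $b\ge2$, then (6) gives (5) for $(a-1,b-1)$. If $b=1$, then $D\le1$, and the left side of (6) equals $|A'|$ because $e'\ge0$ on $A'$. Thus $A'=\emptyset$ and the algorithm stops.

The last statement follows from (3) if $s<\tau$. If $s\ge\tau$, run the algorithm with both budgets equal to $\tau$. □

A few remarks are in order.

- With $s=1+\lfloor\log_2R_\varepsilon\rfloor$, the method makes fewer than $2\tau$ calls.
- The master problem is the usual one. Since $c$ is a step function with at most $2k$ jumps, the target can be found without listing $A$.
- The proof uses $\tau$ only through $e\ge0$. One may therefore try $\tau=1,2,4,\dots$, restarting whenever an open threshold has $e(t)<0$. If the longest chain has length $\tau_0$, this takes $O(\tau_0R_\varepsilon^{1/s})$ calls, at most $s(1+\lceil\log_2\tau_0\rceil)$ of them in-target.

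### 3.2 Lower bounds

By a *method* we mean any procedure that knows $Z$, $\delta$ and the bracket, learns about $v$ only through oracle calls at points of $Z$, and stops with an interval of length at most $\delta$ that contains $v^*$. Its points, targets and accuracies are unrestricted.

Fix any $Z$. Since $\Delta/R>\delta$, we may rescale so that the bracket is $[0,R]$ and $\delta<1$. The Hamming distance to $z$ extends to the affine function $d_z(y)=\sum_{z_i=0}y_i+\sum_{z_i=1}(1-y_i)$, as in the integer L-shaped cuts of [14]. For $u:Z\to\{0,\dots,R\}$, the convex function
$$v_u(y)=\max_{z\in Z}\{u(z)-R\,d_z(y)\}$$
equals $u$ on $Z$. We equip it with the following oracle, which satisfies (2) for every accuracy.

- If $u(z)\le\mathtt{tar}$, it returns $\underline v=\bar v=u(z)$, and we call $z$ *revealed*.
- Otherwise it returns $\underline v=\max\{0,\lfloor\mathtt{tar}\rfloor+1\}$ and $\bar v=\infty$.

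In both cases the cut is $\underline v-R\,d_z$. We call these the *test instances*. On them a method must determine the integer $v^*$ exactly.

**Theorem 2** *Let $1\le s<N$. If a deterministic method makes at most $T$ calls, at most $s$ of them in-target, on every test instance, then $T\ge N$ and*
$$s\binom{T-1}{s}\ \ge\ R\binom{N-1}{s}.$$

*Proof* Given a history of calls, let $\beta(z)$ be the largest $\underline v$ received at $z$, or $0$ if there is none. Let $U$ be the least of $R$ and the revealed values. The instances consistent with the history are those that have the revealed values and satisfy $u\ge\beta$ at the other points. Among them, let $u^0$ give the value $R$ to all unrevealed points; its optimal value is $U$. For $t=1,\dots,U$ put
$$e(t)=|\{z:\beta(z)<t\}|-1 .$$
The points counted here are unrevealed. We first note that

$(*)$ on $u^0$, the method must still call every $z$ with $\beta(z)<U$, with a target of at least $U-1$.

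Otherwise its run would be unchanged when $u^0(z)$ is lowered to $U-1$, which changes the optimal value.

Suppose that on every consistent instance the method makes at most $a+1\ge0$ further calls, at most $b\ge0$ of them in-target. By $(*)$, $e(t)\le a$ for all $t$. We prove by induction on $a$ that
$$W:=\sum_{t=1}^U\binom{e(t)}b\le b\binom ab .\tag{7}$$
If the method stops now, as it must when $a=-1$, then $e\equiv-1$ by $(*)$, and $W=0$. The same holds if $b=0$, because the call required by $(*)$ would be in-target on the lowered instance.

Otherwise let the next call be at $z$ with target $\mathtt{tar}$, and put
$$j=\min\{U,\lfloor\mathtt{tar}\rfloor+1\}.\tag{8}$$
If $\beta(z)\ge j$, the reply on $u^0$ changes neither $U$ nor $e$, and (7) follows by induction. So assume $\beta(z)<j$, and consider two possible replies.

The reply on $u^0$ leaves $U$ unchanged. It lowers $e(t)$ by at most one for $t\le j$, and not at all for $t>j$. By induction and Pascal's rule,
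$$W-\sum_{t\le j}\binom{e(t)-1}{b-1}\le b\binom{a-1}b .$$
The value $u(z)=j-1$ is also consistent. It makes the call in-target, replaces $U$ by $j-1$, and lowers each $e(t)$ by at most one. By induction,
$$\sum_{t<j}\binom{e(t)-1}{b-1}\le(b-1)\binom{a-1}{b-1}.$$
Finally, $e(j)\le a$ gives $\binom{e(j)-1}{b-1}\le\binom{a-1}{b-1}$. Adding the three inequalities proves (7).

For the empty history we have $U=R$, $e\equiv N-1$, $a=T-1$ and $b=s$, which gives the theorem. □

**Corollary 1** *Fix $Z$, the bracket and $\delta$.*

*(i) For $1\le s<N$, let $T^*$ be the least worst-case number of calls of a deterministic method that never makes more than $s$ in-target calls. Then*
$$s+(N-s)(R/s)^{1/s}\le T^*\le1+\lceil(N-1)R^{1/s}\rceil .$$
*Algorithm 1 meets this in-target budget with $1+\lceil s^{1/s}(T^*-1)\rceil$ calls if $\varepsilon=0$, and with $2T^*-1$ calls if $\varepsilon\le\delta/2$.*

*(ii) For $q\ge2$, the least worst-case number of in-target calls of a deterministic method that makes at most $qN$ calls is $\Theta(1+\min\{N,\ln R/\ln q\})$, with absolute constants.*

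*Proof* (i) For $T\ge N$ we have $\binom{T-1}s/\binom{N-1}s\le((T-s)/(N-s))^s$. So the two-sided bound follows from Theorems 1 and 2. By (3) and Theorem 2, condition (4) with $\tau=N$ holds as soon as $T-1\ge(sR_\varepsilon/R)^{1/s}(T^*-1)$. It remains to note that $(2s)^{1/s}\le2$.

(ii) For the upper bound, take $s=\min\{N,1+\lfloor\ln R/\ln q\rfloor\}$ in Theorem 1. For the lower bound, $s\ge1$ is necessary by $(*)$ applied as above. If $s\le N/2$, then (i) gives $R\le s(2q)^s\le q^{3s}$. □

Call a deterministic method *bracket-driven* if two consecutive calls have the same target unless the first lowers $v^{\rm up}$ or raises the minimum of the model over $Z$. This includes the CPM with any of the targets $\infty$, $v^{\rm up}$, $v^{\rm low}+\gamma$ and $v^{\rm low}+\alpha(v^{\rm up}-v^{\rm low})$, for fixed $\gamma$ and $\alpha$, which are discussed in [1]. Such rules are far from optimal.

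**Proposition 1** *If a bracket-driven method makes at most $T$ calls, at most $s<N$ of them in-target, on every test instance, then*
$$R+1\le\binom{s+\lfloor T/(N-s)\rfloor}{s}.$$
*In particular, $T\le2N$ implies $s\ge\min\{N/3,\sqrt{2R}-2\}$.*

*Proof* We use the notation of the proof of Theorem 2. The model equals $\beta$ on $Z$, and at least $N-s$ points are always unrevealed. Call a history *flat*, with bounds $(L,U)$, if $\beta=L\le U$ at all unrevealed points. Suppose that from such a history the method makes at most $b$ in-target calls and fewer than $(\nu+1)(N-s)$ calls in all. We show by induction on $b+\nu$ that $U-L+1\le\binom{b+\nu}b$.

This is clear if $L=U$. Let $L<U$, and define $j$ by (8) from the next target. On $u^0$, as long as some point has $\beta=L$, the target cannot change, and by $(*)$ the method cannot stop. If $j\le L$, this would last forever. Hence $j>L$, and the method calls all unrevealed points with this target. Thus $\nu\ge1$, and either $j=U$ or we reach a flat history with bounds $(j,U)$. In both cases $U-j+1\le\binom{b+\nu-1}b$.

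If instead the first unrevealed point called has value $j-1$, an in-target call leads to a flat history with bounds $(L,j-1)$. Thus $b\ge1$ and $j-L\le\binom{b+\nu-1}{b-1}$. Adding the two inequalities completes the induction.

The empty history is flat with bounds $(0,R)$, which gives the first claim. If $T\le2N$ and $s<N/3$, then $\lfloor T/(N-s)\rfloor\le2$, which gives the second. □

## 4 The cutting-plane method: stabilization

A stabilized method does not call the oracle at a minimizer of the model, so a call need not cover the lowest thresholds. We compensate by choosing the level, the target and the accuracy as quantiles of one density. In this section $e(t)=\tau-c(t)\ge0$ for all real $t$, and $I$ is the current interval $(v^{\rm low},v^{\rm up}-\varepsilon)$. Put
$$K=\big\lceil3(\tau+s)(R_\varepsilon+1)^{1/s}\big\rceil .$$

> **Algorithm 2** Stabilized CPM with weighted targets
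>
> **Step 0.** (Initialization) $a\leftarrow K-s$, $b\leftarrow s$, $v^{\rm low}\leftarrow v_0^{\rm low}$.
>
> **Step 1.** (Stopping test) If $v^{\rm up}-v^{\rm low}\le\delta$, stop.
>
> **Step 2.** (Parameters) Put $D=\sigma3^{1-b}\binom{a+b-1}{b-1}$ and $F(t)=\int_{v^{\rm low}}^t\binom{e(r)+b-1}{b-1}\,dr$. If $F(v^{\rm up}-\varepsilon)\le D$, decrease $b$ by one and repeat Step 2. Otherwise define $t_1<t_2<t_3$ in $I$ by $F(t_i)=iD/3$.
>
> **Step 3.** (Master) Choose any $z^k\in Z$ with $\check v_k(z^k)\le t_1$. If there is none, set $v^{\rm low}\leftarrow t_1$, decrease $a$ by one and go to Step 1.
>
> **Step 4.** (Oracle call) Send $z^k$ with target $t_2$ and accuracy $\varepsilon+t_3-t_2$. Update the model and $v^{\rm up}$.
>
> **Step 5.** (Loop) Decrease $b$ by one if the call was in-target, and $a$ by one otherwise. Go to Step 1.

**Theorem 3** *For every $s\ge1$, every oracle satisfying (2) and all choices in Step 3, Algorithm 2 stops with a $\delta$-optimal incumbent. It executes Step 3 at most $K$ times and makes at most $s$ in-target calls.*

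*Proof* The bound $v^{\rm low}$ is valid because $\check v_k\le v$ on $Z$. We show that $a,b\ge0$ and
$$\int_I\binom{e(t)+b}{b}\,dt\ \le\ \sigma3^{-b}\binom{a+b}b\tag{9}$$
hold throughout. Initially $|I|\le\sigma(R_\varepsilon+1)$ and $e\le\tau$, so (9) follows from (3) and the choice of $K$.

The integrand is at least one. If $a=0$ or $b=0$, then (9) gives $|I|\le\sigma$, which is the stopping test. The number $D$ is the right side of (9) for $(a,b-1)$. Hence a decrease of $b$ in Step 2 preserves (9), and it cannot produce $b=0$, since $|I|>\sigma$ there. So $a,b\ge1$ in Step 3.

After an in-target call, $v^{\rm up}-\varepsilon\le t_3$. Since $F(t_3)=D$ and $e$ never increases, (9) holds for $(a,b-1)$.

In the other two cases $a$ decreases, and by Pascal's rule the right side of (9) falls by exactly $D/3$. An out-of-target call covers $(t_1,t_2]$, so the left side falls by at least $F(t_2)-F(t_1)=D/3$. An empty level set removes $(v^{\rm low},t_1]$ from $I$, so the left side falls by at least $F(t_1)=D/3$.

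Every execution of Step 3 leads to a decrease of $a+b$, whose initial value is $K$, and every in-target call decreases $b$. □

The freedom in Step 3 accommodates both stabilizations of [1].

- For level stabilization, take a point of the level set closest to any stability center. Any feasible solution of this master problem will also do.
- For trust-region stabilization, minimize the model over a Hamming ball around any center. Enlarge the radius until the minimum is at most $t_1$ or the ball contains $Z$. One execution of Step 3 may then involve several master problems, but no oracle calls.

When $\tau=N$ and $s\le N/2$, Corollary 1 shows that $K$ is within an absolute factor of $T^*$ for $\varepsilon\le\delta/2$.

## 5 The cutting-plane method: randomization

Scanning $Z$ in random order improves the incumbent about $\ln N$ times. Most of this count comes from the first few points, and on those we can afford many out-of-target calls. Combining the two observations beats every deterministic method when $N$ and $R$ are large.

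> **Algorithm 3** Randomized method, with $\varepsilon\le\delta/2$ and parameters $s\ge1$ and $1\le N_0\le N$
>
> **Step 0.** (Initialization) Draw a uniformly random ordering $z_1,\dots,z_N$ of $Z$.
>
> **Step 1.** (Sample) Run Algorithm 1 on $\{z_1,\dots,z_{N_0}\}$ from the given bracket, with $\tau=N_0$ and the budgets in the last statement of Theorem 1.
>
> **Step 2.** (Scan) For $i=N_0+1,\dots,N$, send $(z_i,\,v^{\rm up}-\delta,\,\varepsilon)$ and update $v^{\rm up}$. Return the incumbent and $[v^{\rm up}-\delta,v^{\rm up}]$.

**Theorem 4** *Let $q\ge2$ and $\mu=\min\{\ln N,\sqrt{\ln R},\ln R/\ln q\}$.*

*(i) With suitable parameters and $\varepsilon\le\delta/2$, Algorithm 1 or Algorithm 3 always returns a $\delta$-optimal incumbent within $qN$ calls, and makes $O(1+\mu)$ in-target calls in expectation.*

*(ii) Suppose that a randomized method is always correct and makes at most $qN$ calls in expectation on each test instance. Then on some test instance its expected number of in-target calls is at least $\max\{1,\frac38\lfloor\mu/3\rfloor\}$.*

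*Proof* (i) The proof of Theorem 1 does not require the incumbent to belong to the set being searched, so it applies to Step 1. Put $v_{[i]}=\min_{j\le i}v(z_j)$. After Step 1 we have $v^{\rm up}\le v_{[N_0]}+\delta$. Each call of Step 2, in-target or not, leaves $\underline v\ge v^{\rm up}-\delta$. Hence $v^{\rm up}\le v_{[i]}+\delta$ after position $i$, and the output is correct.

Call $i>N_0$ a *record* if $v(z_i)<v_{[i-1]}$. This has probability at most $1/i$, so the expected number of records is at most $\ln(N/N_0)$. Along a run of consecutive non-records, $v_{[i]}$ is constant. Each in-target call in the run lowers $v^{\rm up}$ by at least $\delta/2$ and leaves it at least $v_{[i]}$, so the run contains at most two such calls. Algorithm 3 therefore makes at most
$$1+\lceil(N_0-1)R_\varepsilon^{1/s}\rceil+N-N_0$$
calls, of which at most $s+2+3\ln(N/N_0)$ are in-target in expectation. We now make three choices.

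- With $N_0=s=1$, there are at most $N$ calls and $3+3\ln N$ expected in-target calls.
- With $s=1+\lfloor\sqrt{\ln R_\varepsilon}\rfloor$ and $N_0=\lceil NR_\varepsilon^{-1/s}\rceil$, there are at most $2N$ calls and $3+4\sqrt{\ln R_\varepsilon}$ expected in-target calls.
- Algorithm 1 with $s=1+\lfloor\ln R_\varepsilon/\ln q\rfloor$ makes at most $qN$ calls.

Since $R_\varepsilon\le2R$, the best of the three proves (i).

(ii) On an instance with $v^*<R$, a run without in-target calls would also be a run on $u\equiv R$. So one such call is necessary. Now let $L=\lfloor\mu/3\rfloor\ge1$ and $Q=\lceil q2^{L+2}\rceil+1\le q2^{L+3}$. Then $2^L\le N$. Also $Q^L\le R$, because
$$L\ln Q\le L\ln q+4L^2\ln2\le\big(\tfrac13+\tfrac49\ln2\big)\ln R .$$

Choose disjoint sets $C_1,\dots,C_L\subseteq Z$ with $|C_j|=2^{L-j}$, uniformly at random. Choose $\eta_1,\dots,\eta_L$ uniformly in $\{1,\dots,Q-1\}$, independently of each other and of the sets. Put
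$$x_0=R,\qquad x_j=x_{j-1}-\eta_jQ^{L-j}.$$
Then $x_L>0$ and $x_j-Q^{L-j}<x_L\le x_j$. Let $u=x_j$ on $C_j$, and $u=R$ elsewhere. It suffices to show, for each $j$, that with probability at least $3/8$ there is an in-target call in $C_j$.

Fix $j$ and put $S=C_j\cup\dots\cup C_L$. Condition on the random choices of the method and on $C_i,\eta_i$ for $i<j$. This determines the instance $u'$ obtained from $u$ by raising the values on $S$ to $R$, and hence the calls $(z^k,\mathtt{tar}_k)$, $k\le T'$, made on $u'$. The run on $u$ makes the same calls up to and including the first $k$ with $z^k\in S$ and $\mathtt{tar}_k\ge u(z^k)$. Such a $k$ exists, since $u$ and $u'$ have different optimal values.

Let $\mathcal B$ be the event that some $k\le T'$ has $z^k\in S$ and $\mathtt{tar}_k\in[x_j-Q^{L-j},x_j)$. Under the conditioning, $S$ and $\eta_j$ are independent, and a fixed point lies in $S$ with probability at most
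$$\frac{|S|}{N-(2^L-1)+|S|}\le\frac{2^L}{N}.$$
The $Q-1$ possible intervals are disjoint. Taking a union bound over $k$ and then removing the conditioning, we get
$$\mathbb P(\mathcal B)\le\frac{\mathbb E[T']\,2^L}{N(Q-1)}\le\frac14 .$$

Outside $\mathcal B$, the first in-target call in $S$ is the first $k$ with $z^k\in S$ and $\mathtt{tar}_k\ge x_j$. Both $\mathcal B$ and this point are determined by the earlier conditioning together with $S$ and $\eta_j$. Given all these, $C_j$ is a uniformly random subset of $S$ of size $2^{L-j}>|S|/2$. So the point lies in $C_j$ with probability at least $1/2$, and the required probability is at least $\frac34\cdot\frac12$. □

## 6 Application to probabilistically constrained optimization

Consider minimizing $f(x)$ over $x\in X$ subject to $\mathbb P[g(x,\xi)\le0]\ge p$, where $\xi$ takes the values $\xi^1,\dots,\xi^m$. Assume that $X\subset\mathbb R^n$ is nonempty, compact and convex, and that $f$ and the finitely many components $g_i(\cdot,\xi^j)$ are finite convex functions on $\mathbb R^n$. The reformulation used in [1] is (1) with
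$$v(z)=\min\{f(x):x\in X,\ g_i(x,\xi^j)\le M_i^jz_j\ \text{ for all }i,j\},$$
where $M_i^j\ge\max\{0,\max_Xg_i(\cdot,\xi^j)\}$ and $z_j=1$ means that scenario $j$ is discarded. Suppose that each $z\in Z$ has at most $\kappa$ ones. For equiprobable scenarios $\kappa=\lfloor(1-p)m\rfloor$, and $N$ is exponential in $m$ for fixed $p\in(0,1)$.

A *Lagrangian oracle* either declares infeasibility or returns, for some possibly nonoptimal $\lambda\ge0$, the cut
$$\ell(y)=\min_{x\in X}\Big\{f(x)+\sum_{i,j}\lambda_{ij}g_i(x,\xi^j)\Big\}-\sum_{i,j}\lambda_{ij}M_i^jy_j ,\tag{10}$$
possibly lowered by a constant.

We use the skew Bollobás inequality of Frankl [7] and Kalai [11]: if $|S_j|\le\kappa$, $|B_j|\le d$ and $S_j\cap B_j=\emptyset$ for $j=1,\dots,r$, and $S_i\cap B_j\ne\emptyset$ whenever $j<i$, then $r\le\binom{\kappa+d}\kappa$. Specialized algorithms whose dependence on $\kappa$ is polynomial for fixed $n$ are known [17]. The point of the next result is that such a bound holds for GBD, with inexact replies and any stabilization.

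**Proposition 2** *Every reply of a Lagrangian oracle at $z$ can be replaced by a valid reply, with $\underline v$ no smaller, whose cut involves at most $n+1$ variables $y_j$, all with $z_j=0$. With these sparsified replies, Theorems 1 and 3 hold with $\tau=\binom{\kappa+n+1}{\kappa}$.*

*Proof* Suppose that infeasibility is declared. By Helly's theorem, there is a set $B$ of at most $n+1$ retained scenarios whose constraints have no common solution in $X$. We return the cut $\sum_{j\in B}y_j\ge1$.

Otherwise, set $\lambda_{ij}=0$ whenever $z_j=1$. This does not lower $\ell(z)$, because $g_i(\cdot,\xi^j)\le M_i^j$ on $X$. Let $\bar x$ attain the resulting minimum in (10). There are subgradients $\gamma_0$ of $f$ and $\gamma_{ij}$ of $g_i(\cdot,\xi^j)$ at $\bar x$ such that $-\gamma_0-\sum\lambda_{ij}\gamma_{ij}$ is normal to $X$ at $\bar x$.

Apply Carathéodory's theorem for cones to the vectors $(\gamma_{ij},g_i(\bar x,\xi^j))\in\mathbb R^{n+1}$ with $\lambda_{ij}>0$. It gives $\lambda'\ge0$, supported on at most $n+1$ of these indices, with the same weighted sum. Then $\bar x$ attains the minimum in (10) for $\lambda'$ too, with the same value. The new cut is valid by weak duality. Since $\underline v$ has not decreased, (2) holds with the same $\bar v$.

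Now take a chain of length $r$. Let $S_j$ be the set of ones of $z^j$, let $B_j$ be the set of variables in $\ell^j$, and put $B_r=\emptyset$. Then $S_j\cap B_j=\emptyset$. For $j<i$ we have $\ell^j(z^i)\ne\ell^j(z^j)$, so $S_i$ meets $B_j$. The skew Bollobás inequality with $d=n+1$ completes the proof. □

Thus fewer than $2\binom{\kappa+n+1}\kappa$ calls suffice after the start-up, at most $1+\log_2R_\varepsilon$ of them in-target, whatever the number of scenarios.

For methods that see the subproblem only through the oracle, an exponent linear in $n$ cannot be avoided, because the test instances occur in this class. Let $n=2d+1$ and $m=\kappa+d$, and let $Z$ consist of the vectors with exactly $\kappa$ ones. Identify the monic polynomial $P_z(\zeta)=\prod_{j:z_j=0}(\zeta-j)^2$ with its $2d$ lower coefficients. Take
$$X=\operatorname{conv}\{(P_z,u(z)):z\in Z\},\qquad f(P,r)=r,\qquad g((P,r),\xi^j)=P(j),$$
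with $M=\max_{z,j}P_z(j)$. Here $P_y(j)=0$ if $y_j=0$, and $P_y(j)\ge1$ otherwise. Hence the only feasible point for $z$ is $(P_z,u(z))$, and $v=u$ on $Z$. Multipliers equal to $R$ on the retained scenarios give the cut $u(z)-RM\sum_{j:z_j=0}y_j$, whose slope does not depend on $u$. Lowering it to the value $\underline v$ of Section 3.2 gives replies with the same information as there. So Theorems 2 and 4(ii) apply with $N=\binom{\kappa+d}{\kappa}$.

## 7 Conclusions and perspectives

We have turned the finite convergence of inexact Benders' decomposition over binary sets into a quantitative theory of its target parameter. For a positive tolerance, the deterministic trade-off between all calls and in-target calls is determined within a factor $1.45$, up to rounding, and stabilization is compatible with it up to a constant when $s\le N/2$. For budgets of at least $2N$ calls, the randomized trade-off is determined up to constants. In both cases the target should keep moving while the bounds stand still, at least in part of the run; for deterministic methods, Proposition 1 shows that this is essential.

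These are worst-case statements about oracle calls. They do not measure the cost of the master problems, nor that of an out-of-target call whose value lies just above the target, and we have not tested the rules numerically. Cost models in which the price of a call depends on its accuracy, as in [21, 22] for continuous domains, are a natural next step. It also remains open whether the randomized bound holds with $\tau$ in place of $N$, and what the exact exponent is in Section 6.
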